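# The Complexity of Securing Synchronous Machines by Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** A synchronous machine may satisfy nondeducibility on inputs and still leak through a Trojan horse that reacts to what it observes. Such a leak can sometimes be closed by a buffer that delays every high input by a fixed number of steps. This paper determines how long the buffer must be, for finite two-agent machines in the model of Cassez, van der Meyden and Zhang. If some delay makes an $n$-state machine satisfy nondeducibility on strategies, then a delay of $2^{2^{2^{O(n)}}}$ does. There are machines with $O(n)$ states and fixed alphabets that are secured by some delay, but by none below $2^{2^{2^n}}$. Deciding whether some delay suffices is 2EXPSPACE-complete, as is deciding whether a delay given in binary suffices. For restrictiveness, a delay of $n-1$ suffices if any delay does, and the existence of such a delay is coNP-complete.

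## 1 Introduction

In a synchronous system, what a low agent $L$ can learn about a high agent $H$ depends on whether $H$ can react to the system. *Nondeducibility on inputs* (NDI) [12] protects against an $H$ that follows a fixed sequence of actions. *Nondeducibility on strategies* (NDS) [14] protects against a Trojan horse that chooses its actions from its observations. *Restrictiveness* (RES) [9] is a stronger condition, defined by an unwinding relation. Cassez, van der Meyden and Zhang [1] proved that, for finite synchronous machines, NDI is PSPACE-complete, NDS is EXPSPACE-complete and RES is in polynomial time.

Their example separating NDS from NDI goes back to Wittbold and Johnson [14]. The machine shows $H$ a fresh bit, and at the next step shows $L$ the exclusive-or of that bit and $H$'s action. A Trojan horse can cancel the bit, but only by reacting at once. If its inputs are delayed by one step, the machine is secure.

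This raises the question of how far the separation can be strengthened. Some attacks survive every delay, because the machine is prepared to wait for $H$. Among the remaining machines, how much delay can an attack survive? And do the verification bounds of [1] still hold when the designer is free to add a delay?

**Our Contribution.** We answer both questions for finite machines whose transitions are listed explicitly. The last column below gives the worst-case least delay, over the $n$-state machines that some delay secures.

| Notion | Without delay [1] | Does some delay suffice? | Delay needed |
|---|---|---|---|
| NDI | PSPACE-complete | same problem | $0$ |
| NDS | EXPSPACE-complete | 2EXPSPACE-complete | $2^{2^{2^{\Theta(n)}}}$ |
| RES | in PTIME | coNP-complete | $\Theta(n)$ |

The main result is the pair of lower bounds for NDS. They hold for machines that satisfy NDI, in which $L$ has one action and $H$ has two actions and two observations. The machines that some delay makes NDS form a class between NDS and NDI, and this class is exponentially harder to recognise than NDS.

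The closest known bounds concern delay games. When the winning condition is a nondeterministic automaton, these games need doubly exponential lookahead and are 2EXPTIME-complete [8]. The third exponential here arises because a single delay has to protect every view of $L$.

**Outline of the paper.** Section 2 recalls the model and defines buffered machines. Section 3 treats NDS and Section 4 treats RES. Section 5 compares the results and techniques with earlier work, and Section 6 concludes.

## 2 Semantic Model, Security Notions and Delay

### 2.1 Synchronous Machines

We use the definitions of [1]. A *machine* is a tuple $M=\langle S,A,s_0,\to,O,\mathit{obs}\rangle$ of finite components. It has states $S$, joint actions $A=A_H\times A_L$, an initial state $s_0$, transitions ${\to}\subseteq S\times A\times S$, and observation maps $\mathit{obs}_H,\mathit{obs}_L:S\to O$. Every state has a successor under every joint action.

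A *run* is a path $s_0(a_1,b_1)s_1\cdots(a_m,b_m)s_m$ from the initial state. An agent's *view* of a run is the alternating sequence of its own observations and actions.

The initial observations are constant, so we often drop them. The *$L$ word* of the run above is
$$(b_1,\mathit{obs}_L(s_1))\cdots(b_m,\mathit{obs}_L(s_m)),$$
and its *signal* is $\mathit{obs}_H(s_1)\cdots\mathit{obs}_H(s_m)$. The same terms apply to paths that start elsewhere. A view or $L$ word is *possible* if it belongs to some run. We write $x[k]$ for the prefix of length $k$ of a word $x$.

### 2.2 Notions of Information Flow Security

An *$H$ strategy* maps $H$ views to $H$ actions. It *excludes* an $L$ view if no run in which $H$ follows the strategy has that view.

**Definition 1.**

- $M\in\mathrm{NDI}$ if every possible $L$ view occurs, in some run, together with any given sequence of $H$ actions of the same length.
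- $M\in\mathrm{NDS}$ if no $H$ strategy excludes a possible $L$ view.
- $M\in\mathrm{RES}$ if $M$ has an *unwinding relation*. This is a symmetric relation $\sim$ on $S$ with $s_0\sim s_0$, such that $s\sim t$ implies $\mathit{obs}_L(s)=\mathit{obs}_L(t)$ and the following *transfer property*: if $s\xrightarrow{(a,b)}s'$ and $a'\in A_H$, then $t\xrightarrow{(a',b)}t'$ for some $t'$ with $s'\sim t'$.

This form of NDS is Proposition 1 of [1]. Theorem 1 of [1] states that $\mathrm{RES}\subsetneq\mathrm{NDS}\subsetneq\mathrm{NDI}$.

### 2.3 Buffered Machines

We place a queue of length $d$ between $H$ and the machine. The machine starts once the queue is full.

**Definition 2.** For $d\ge0$, the machine $M^d$ has the states $(s,q)$ with $s\in S$ and $q\in A_H^d$, together with *start-up states* $(s_0,q)$ with $|q|<d$. Its initial state is $(s_0,\epsilon)$, and the observations at $(s,q)$ are those at $s$. Its transitions are:

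- $(s_0,q)\xrightarrow{(a,b)}(s_0,qa)$, if $|q|<d$;
- $(s,q)\xrightarrow{(a,b)}(s',q')$, if $|q|=d$, $qa=a'q'$ with $a'\in A_H$, and $s\xrightarrow{(a',b)}s'$.

Let $D_{\mathrm{NDS}}(M)$ be the least $d$ with $M^d\in\mathrm{NDS}$, or $\infty$ if there is none. Define $D_{\mathrm{RES}}(M)$ in the same way.

Since RES implies NDS, we have $D_{\mathrm{NDS}}(M)\le D_{\mathrm{RES}}(M)$.

Attacks on $M^d$ can be described within $M$. A *$d$-plan* of length $m$ is a function $\sigma:O^m\to A_H^m$ such that the $t$-th letter of $\sigma(h)$ depends only on $h_1\cdots h_{t-d-1}$. In particular, this letter is constant for $t\le d+1$. The plan *excludes* an $L$ word $w$ of length $m$ if there is no $h$ for which some run has $L$ word $w$, signal $h$ and $H$ actions $\sigma(h)$. A *$d$-attack* is a possible $L$ word together with a $d$-plan that excludes it.

**Lemma 1.** *$M^d\notin\mathrm{NDS}$ iff $M$ has a $d$-attack. Also, $M^d\in\mathrm{NDI}$ iff $M\in\mathrm{NDI}$.*

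*Proof.* The $L$ views of $M^d$ of length at most $d$ do not depend on $H$. A run of $M^d$ of length $d+m$ consists of a run of $M$ of length $m$, together with $d$ initial $L$ actions that are ignored and $d$ final $H$ actions that remain in the queue. These extra actions are arbitrary, which gives the claim for NDI.

When $H$ chooses its $t$-th action, its view contains only constants, its own earlier actions and $h_1\cdots h_{t-d-1}$. Extend a strategy arbitrarily to impossible views, and substitute recursively for its earlier actions. The result is a $d$-plan that allows the same runs of $M$ of length $m$. Conversely, $H$ can follow any $d$-plan in $M^d$. ∎

Every $(d+1)$-plan is a $d$-plan. Hence $M^d\in\mathrm{NDS}$ exactly when $d\ge D_{\mathrm{NDS}}(M)$. If this threshold is finite, then $M\in\mathrm{NDI}$.

**Example 1.** For $k\ge1$, let $X_k$ be the following machine, with $A_H=\{0,1\}$ and one $L$ action. At step 1 it chooses a bit $c$ and shows it to $H$. At step $k+1$ it enters a sink in which $L$ observes $c\oplus a_{k+1}$. Until then $L$ observes a blank. The machine has $2k+3$ states.

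For $d<k$, the plan $a_{k+1}=c$ excludes the output 1. For $d=k$, the action $a_{k+1}$ enters the queue in the step in which $c$ is chosen. We then obtain an unwinding relation by relating two states when they are at the same stage and, if $c$ has been chosen, lead to the same output. Thus $D_{\mathrm{NDS}}(X_k)=D_{\mathrm{RES}}(X_k)=k$.

Now let the machine choose the time of the output nondeterministically. It still satisfies NDI. But for every $d$, a plan that plays $c$ at step $d+2$ excludes the view in which the output 1 first appears at that step. So no delay secures this machine. ∎

## 3 Nondeducibility on Strategies under Delay

This section proves the following two theorems.

**Theorem 1.**

1. *If $M$ has $n$ states and $D_{\mathrm{NDS}}(M)$ is finite, then $D_{\mathrm{NDS}}(M)<2^{\,1+n^2+2^{4^n}}$.*
2. *For every $n\ge3$ there is a machine $M_n$ with $O(n)$ states such that*
$$D_{\mathrm{NDS}}(M_n)=n\cdot2^n\cdot2^{2^n}\cdot\bigl(2^{2^{2^n}}-1\bigr).$$
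*In $M_n$, agent $H$ has two actions and two observations, and $L$ has one action and a set of observations independent of $n$.*

**Theorem 2.** *The following problems are 2EXPSPACE-complete under polynomial-time reductions.*

1. *Given $M$, decide whether $M^d\in\mathrm{NDS}$ for some $d$.*
2. *Given $M$ and a number $d$ in binary, decide whether $M^d\in\mathrm{NDS}$.*

*Both remain hard for machines in NDI in which $L$ has one action and $H$ has two actions and two observations.*

### 3.1 2EXPSPACE-Easiness

We adapt the block technique for delay games [4, 7]. The $L$ word is cut into blocks, each block is summarised by one of finitely many types, and long blocks are pumped.

Let $n=|S|$. Take $K\subseteq S$, and take an $H$ action sequence $\alpha$, a signal $h$ and an $L$ word $u$ of equal lengths. Write $K\cdot(\alpha,h,u)$ for the set of end states of the paths from $K$ that carry these three words. A plan $\sigma$ excludes $w$ iff $\{s_0\}\cdot(\sigma(h),h,w)=\varnothing$ for all $h$. Define
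$$R(\alpha,u)=\{(K,\;K\cdot(\alpha,h,u)) : K\subseteq S,\ h\in O^{|u|}\},\qquad
\mathcal R(u)=\{R(\alpha,u):\alpha\in A_H^{|u|}\}.$$
Let $E(u)\subseteq S\times S$ contain the pairs of states joined by a path with $L$ word $u$.

The *type* of $u$ is $\tau(u)=(E(u),\mathcal R(u))$. The type of $uu'$ is obtained from the types of $u$ and $u'$ by composing relations. There are $2^{4^n}$ relations on $\mathcal P(S)$, so the number of types is at most
$$T=2^{\,n^2+2^{4^n}}.$$

Given $L$ words $u_1,\dots,u_m$, cut signals and action sequences into blocks of the same lengths. A *block plan* is a function $\sigma$ for which the $i$-th block of $\sigma(h)$ depends only on the first $i-2$ blocks of $h$. Call $(u_1,\dots,u_m)$ *winning* if $u_1\cdots u_m$ is possible and some block plan excludes it.

For a relation $R$, write $R(K)=\{K':(K,K')\in R\}$. Define collections of sets $X\subseteq\mathcal P(S)$ by
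$$\mathit{Win}_m=\{X: X\subseteq\{\varnothing\}\},\qquad
\mathit{Win}_{i-1}=\{X:\exists R\in\mathcal R(u_i)\ \forall K\in X.\ R(K)\in\mathit{Win}_i\}.$$

**Lemma 2.** *Some block plan excludes $u_1\cdots u_m$ iff $\{\{s_0\}\}\in\mathit{Win}_0$. Consequently, whether a sequence of blocks is winning depends only on their types.*

*Proof.* Consider the following game of perfect information, starting from $X_0=\{\{s_0\}\}$. In round $i$, first $H$ picks $\alpha_i\in A_H^{|u_i|}$, and then an opponent picks $K_{i-1}\in X_{i-1}$. The new position is $X_i=R(\alpha_i,u_i)(K_{i-1})$. Agent $H$ wins if $X_m\subseteq\{\varnothing\}$. By backward induction, $\mathit{Win}_i$ is the set of positions from which $H$ wins after round $i$.

Suppose $H$ has a winning strategy. A signal with blocks $h^1,\dots,h^m$ determines legal moves for the opponent, namely $K_0=\{s_0\}$ and $K_i=K_{i-1}\cdot(\alpha_i,h^i,u_i)$. The choice of $\alpha_i$ uses only $K_0,\dots,K_{i-2}$, so the strategy defines a block plan. The set $K_m$ lies in $X_m$, so it is empty.

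Conversely, suppose a block plan $\sigma$ excludes the word. Whenever the opponent picks $K_i$ with $i\ge1$, let $H$ fix a block $h^i$ with $K_i=K_{i-1}\cdot(\alpha_i,h^i,u_i)$. By round $i$ it has fixed $h^1,\dots,h^{i-2}$, so it can play the block prescribed by $\sigma$. Every member of $X_m$ then has the form $\{s_0\}\cdot(\sigma(h),h,u_1\cdots u_m)$, and is empty.

Finally, the relations $E(u_i)$ determine whether $u_1\cdots u_m$ is possible. ∎

**Lemma 3.** *The following are equivalent.*

1. *$D_{\mathrm{NDS}}(M)=\infty$.*
2. *$M$ has a $(2T-1)$-attack.*
3. *There is a winning sequence of blocks that all have length $T$.*

*Proof.* Lemma 1 shows that (1) implies (2).

Assume (2). Extend the excluded word to a possible word whose length is a multiple of $T$, and extend the plan by a constant action. Cut the word into blocks of length $T$. An action at a position $t\le iT$ depends only on the signal up to position $t-2T\le(i-2)T$. So the plan is a block plan, and (3) holds.

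Assume (3), and fix $d$. Each block has $T+1$ prefixes, so it factors as $xyz$ with $y$ nonempty and $\tau(xy)=\tau(x)$. All the words $xy^kz$ have the same type. By Lemma 2, there is therefore a winning sequence whose blocks all have length at least $d$. In its block plan, a whole block separates each action from the signals it uses. Hence the plan is a $d$-plan. Since $d$ was arbitrary, (1) holds. ∎

Part 1 of Theorem 1 follows: if $D_{\mathrm{NDS}}(M)$ is finite, it is at most $2T-1$.

To decide condition (3), guess the blocks from last to first. Generate each block letter by letter, storing only its type and a counter up to $T$. Between blocks, store $\mathit{Win}_i$ and the set of states from which some path has $L$ word $u_{i+1}\cdots u_m$. Accept when the first contains $\{\{s_0\}\}$ and the second contains $s_0$. These objects take $2^{2^{O(n)}}$ bits. By Savitch's theorem, the first problem of Theorem 2 is in 2EXPSPACE.

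For the second problem, applying the algorithm of [1] to $M^d$ would give only a triply exponential space bound. We save one exponential because $H$ knows the contents of the queue.

For an $L$ word $w_1\cdots w_m$, define sets $V_t\subseteq\mathcal P(S)\times A_H^d$ as follows. Let $V_m=\{\varnothing\}\times A_H^d$. Put $(K,q)$ in $V_{t-1}$ if there is $a\in A_H$ such that, writing $qa=a'q'$,
$$(K\cdot(a',o,w_t),\,q')\in V_t\quad\text{for all }o\in O.$$
By backward induction, $(K,q)\in V_t$ iff $H$ can exclude $w_{t+1}\cdots w_m$ when the state lies in $K$ and its next $d$ actions are already fixed to be $q$. So some $d$-plan excludes $w$ iff $(\{s_0\},q)\in V_0$ for some $q$.

Guess $w$ backwards, storing $V_t$ and checking as before that $w$ is possible. The set $V_t$ takes $2^n|A_H|^d$ bits, which is doubly exponential in the size of the input.

### 3.2 2EXPSPACE-Hardness

Both lower bounds come from one construction. It produces a machine whose least secure delay is the running time of a given computation in doubly exponential space, multiplied by an explicit factor.

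#### 3.2.1 Rewriting systems

A *rewriting system* is a tuple $\mathcal T=(\Delta,I,J,F)$. Here $\Delta$ is an alphabet, and the languages $I,F\subseteq\Delta^*$ and $J\subseteq(\Delta\times\Delta)^*$ are given by deterministic finite automata.

A *computation of width $W$ and length $r$* is a sequence $z_0,\dots,z_r$ of words in $\Delta^W$ with $z_0\in I$ and $z_r\in F$, such that for $1\le i\le r$,
$$(z_{i-1}(0),z_i(0))\cdots(z_{i-1}(W-1),z_i(W-1))\in J.$$
For the rest of this section, fix $n\ge3$ and put
$$N=2^n,\qquad W=2^N,\qquad P=nN.$$

**Proposition 1.** *From $\mathcal T$ and $n$ in unary, one can construct in polynomial time a machine $M(\mathcal T,n)\in\mathrm{NDI}$ with $n\cdot|\mathcal T|^{O(1)}$ states and the following property. For every $d\ge P$, the machine has a $d$-attack iff $\mathcal T$ has a computation of width $W$ whose length $r$ satisfies $d<rWP$.*

*In this machine $H$ has two actions and two observations, $L$ has one action, and the set of $L$ observations depends only on $\Delta$.*

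#### 3.2.2 High level structure

An $L$ word that can be excluded will have to list a computation, one row after another. Each entry carries its column number, an address of $2^n$ bits.

The machine is too small to store an address, so it makes $H$ store one. Near the start it selects a column, and from then on $H$ must repeat the address of that column alongside every entry. A bitwise comparison lets the machine recognise the entries of that column and check them against one another. The $L$ word is fixed before the selection, so an attack succeeds only if all columns are correct.

The delay prevents $H$ from changing the stored address. A change must be queued before $H$ can see whether the machine has marked the affected bit for inspection. Conversely, the first row and the end of the word may be padded, so a slow $H$ still has time to learn the selection and to refute false accusations.

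The computation itself may not be padded. The machine shows $H$ a bit just before it, and asks for that bit at its end. Agent $H$ can answer only if the computation lasts longer than the delay.

#### 3.2.3 The format of $L$ words

The alphabet $B$ consists of a symbol $\#$ and the *data letters*. A data letter has five components: a field flag, a cell flag, an index bit, an address bit, and a label in $\{\mathsf{idle}\}\cup\Delta^2$. Numbers are written with the least significant bit first.

A *field* is a word of $n$ data letters, of which exactly the first has its field flag set. Its *index* is the number spelled by its index bits. Its *address bit* is that of its first letter.

A *cell* is a sequence of $N$ fields with indices $0,\dots,N-1$, in which exactly the first letter has its cell flag set. It has length $P$. Its *address* is the number below $W$ whose bit $j$ is the address bit of field $j$. Its *label* is that of its first letter. The cell is *live* if its label is a pair, whose components we call the *old* and *new* letters. Otherwise it is *idle*.

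A word $u\in B^*$ is *well formed* if $u=c_1\cdots c_m\#^e$ for some cells $c_k$ and some $e\ge0$, and the following hold.

- **(W1)** The address of $c_1$ is $0$.
- **(W2)** Cutting after each live cell with address $W-1$ divides $c_1\cdots c_m$, without remainder, into *rows* $\rho_0,\dots,\rho_r$ with $r\ge1$.
- **(W3)** All cells outside $\rho_0$ are live.
- **(W4)** The new letters of the live cells of $\rho_0$ form a word in $I$. The labels of each later row form a word in $J$. The new letters of $\rho_r$ form a word in $F$.

The suffix $\#^e$ is the *tail*. Cutting $\rho_0$ after each live cell divides it into *stretches*.

Let $\mathit{next}(c)$ be the address of $c$ if $c$ is idle, and that address plus one modulo $W$ if $c$ is live. A well-formed word is *well addressed* if each $c_{k+1}$ has address $\mathit{next}(c_k)$. In that case every row has exactly $W$ live cells, with addresses $0,\dots,W-1$ in order.

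#### 3.2.4 The checks

Let $u$ be well formed, and let $\alpha,h\in\{0,1\}^{|u|}$ be an $H$ action sequence and a signal. Positions are numbered from 1. We read $\alpha$ and $h$ as follows.

- The *register bit* of a field is the value of $\alpha$ at its first position. The register bits of a cell spell its *register*, a number below $W$.
- A field is *marked* if $h$ is 1 at its first position.
- Take the first stretch, if any, in which $h$ is 1 at the second position. Its live cell is the *selected cell*. That cell and all later cells are *active*.
- A *hit* is an active live cell whose register equals its address.
- The *coin* is the value of $h$ at the last position of $\rho_0$. The *echo* is the value of $\alpha$ at the last position of $\rho_r$.
- Agent $H$ *names* $i\in\{1,\dots,n\}$ if $\alpha$ is 1 at some tail position congruent to $i$ modulo $n$.

Since $n\ge3$, no bit of $\alpha$ or $h$ has two of these roles.

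Let $f$ be field $j$ of $c_k$, and let $f'$ be any field of $c_{k+1}$. They *clash* if at least one of the following holds:

- the address bit of $f'$ differs from bit $j$ of $\mathit{next}(c_k)$;
- $c_k$ is active, and the register bits of $f$ and $f'$ differ.

A clash is a real error only when the two fields have the same index. Naming allows $H$ to show that they do not.

A triple $(u,\alpha,h)$ of words of equal length is *accepted* if $u$ is not well formed, or if $u$ is well formed and one of the following holds.

- **(A1)** The echo differs from the coin.
- **(A2)** There is a selected cell, and it is not a hit.
- **(A3)** The new letter of some hit differs from the old letter of the next hit.
- **(A4)** Agent $H$ names nothing.
- **(A5)** Exactly two fields are marked, they lie in consecutive cells, and they clash. Moreover, for some $i$ that $H$ names, their $i$-th letters have the same index bit.

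Otherwise the triple is *rejected*.

**Lemma 4.** *The accepted triples, read as words over $B\times\{0,1\}^2$, are recognised by a nondeterministic automaton with $n\cdot|\mathcal T|^{O(1)}$ states, constructible in polynomial time.*

*Proof.* A word $u$ is well formed iff it passes the following four tests. For each test we give an automaton that detects failure, and that is correct on the words passing the earlier tests. The union of these automata recognises exactly the words that are not well formed.

1. The word consists of one or more fields followed by a tail. This needs a counter modulo $n$.
2. The first field has index $0$, the last has index $N-1$, and cell flags occur exactly on the first letters of the fields of index $0$. Indices are compared only with the all-zero and all-one strings, so constantly many states suffice.
3. Each index after the first is the previous index plus one modulo $N$. To detect failure, guess a position and compute the index bit expected $n$ positions later. This is the current bit, flipped iff all earlier index bits of the field are 1. Then count $n$ positions and check for a data letter with the opposite bit. This needs $O(n)$ states.
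4. Conditions (W1)–(W4) hold. Addresses too are compared only with the all-zero and all-one strings. With the automata for $I$, $J$ and $F$, this needs $|\mathcal T|^{O(1)}$ states.

The automata for (A1)–(A5) need only be correct when $u$ is well formed. Using the flags, and a number of states independent of $n$, an automaton can track:

- the boundaries of rows and stretches, and whether the current cell is live or active;
- whether the earlier address bits of the cell are all 1, and whether they agree with the register bits;
- the mark, address bit and register bit of the current field, and the previous signal bit.

By the end of field $j$ of a cell $c$, this information determines bit $j$ of $\mathit{next}(c)$. Storing the coin, the current label and the new letter of the last hit then suffices for (A1)–(A4).

For (A5), guess $i$ at the start and maintain $(t-i)\bmod n$, where $t$ is the current position. The value $i$ itself need not be stored. In each marked field, read the index bit when the counter is zero. Check that these two bits agree, that the fields are in consecutive cells and clash, and that no other field is marked. Finally, check that $\alpha$ is 1 at some tail position where the counter is zero. This needs $O(n)$ states.

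The required automaton is the disjoint union of all of these. ∎

#### 3.2.5 States, observations and transitions

By adding two states, we may assume that the automaton of Lemma 4 has a single initial state $p_0$ and has a transition on every letter from every state.

The machine $M(\mathcal T,n)$ has $A_H=\{0,1\}$ and one $L$ action, which we omit from the notation. Its states are $s_0$, a sink $\mathsf{alarm}$, and the triples $(p,b,c)$ with $p$ an automaton state, $b\in B$ and $c\in\{0,1\}$. We regard $s_0$ as having automaton state $p_0$.

At $(p,b,c)$, agent $L$ observes $b$ and $H$ observes $c$. At $\mathsf{alarm}$, agent $L$ observes a new symbol "$!$". All other observations are $0$.

From a state with automaton state $p$, on $H$ action $a$, the machine may move to any $(p',b,c)$ such that the automaton has a transition from $p$ to $p'$ on $(b,a,c)$. If $p$ is accepting, the machine may also move to $\mathsf{alarm}$.

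**Lemma 5.** *The machine satisfies NDI. It has a $d$-attack iff there are $u\in B^*$ and a $d$-plan $\sigma$ such that $(u,\sigma(h),h)$ is rejected for every $h\in\{0,1\}^{|u|}$.*

*Proof.* Every $L$ word has the form $u$ or $u\,!^k$, with $u\in B^*$ and $k\ge1$. The word $u$ occurs with every action sequence and every binary signal, so no plan excludes it.

The word $u\,!^k$ occurs in a run whose first $|u|$ actions and signals are $\alpha$ and $h$ iff $(u,\alpha,h)$ is accepted. The later actions are irrelevant. For all $u$ and $\alpha$, some $h$ gives acceptance: either $u$ is not well formed, or we can choose the coin to satisfy (A1). Hence all these words are possible, and the machine satisfies NDI. A plan excludes $u\,!^k$ exactly when its first $|u|$ actions lead to rejection for every $h$. ∎

#### 3.2.6 Correctness of the construction

Proposition 1 follows from Lemmas 4 and 5 and the next two lemmas.

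**Lemma 6.** *If $\mathcal T$ has a computation $z_0,\dots,z_r$ of width $W$ with $d<rWP$, then the machine has a $d$-attack.*

*Proof.* Note that $r\ge1$. Build $u$ as follows.

- For each $x=0,\dots,W-1$, row $\rho_0$ has a stretch consisting of $d+1$ idle cells and then a live cell labelled $(z_0(x),z_0(x))$. All these cells have address $x$.
- For $1\le i\le r$, cell $x$ of row $\rho_i$ has address $x$ and label $(z_{i-1}(x),z_i(x))$.
- The tail has length $d+n$.

This word is well formed and well addressed. The plan plays 0 except as required by three rules.

1. In every active cell, the register is the address of the selected cell.
2. The echo equals the coin.
3. Exactly one of the last $n$ actions is 1, so $H$ names exactly one $i$. If exactly two fields are marked and their indices differ, then $i$ is the first place at which their index bits differ. Otherwise $i=1$.

This is a $d$-plan. For rule 1, the live cell of a stretch begins $(d+1)P-1\ge d+1$ positions after the signal that may select it. For rule 2, the echo comes $rWP\ge d+1$ positions after the coin. For rule 3, each of the last $n$ positions comes at least $d+1$ positions after the last data letter.

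Now fix any signal. Conditions (A1), (A2) and (A4) fail by construction. If no cell is selected, there are no hits. If the selected cell has address $x$, the hits are the live cells with address $x$, one in each row. In both cases (A3) fails.

For (A5), consider two marked fields in consecutive cells. If their indices are equal, they do not clash, because $u$ is well addressed and the register is constant on active cells. If their indices differ, they differ at the only $i$ that $H$ names. So (A5) fails too, and Lemma 5 gives a $d$-attack. ∎

**Lemma 7.** *If $d\ge P$ and the machine has a $d$-attack, then $\mathcal T$ has a computation of width $W$ whose length $r$ satisfies $d<rWP$.*

*Proof.* Take $u$ and $\sigma$ as in Lemma 5. Then $u$ is well formed; let its rows be $\rho_0,\dots,\rho_r$. We use the following observation twice.

> $(*)$ There is no signal $h$ that marks exactly two fields which have the same index, lie in consecutive cells, and clash in $(u,\sigma(h),h)$.

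Indeed, such a signal would satisfy (A4) if $H$ named nothing, and (A5) otherwise.

*The word is well addressed.* Suppose the address of $c_{k+1}$ differs from $\mathit{next}(c_k)$ in bit $j$. A signal that marks just field $j$ of these two cells contradicts $(*)$. So every row has live cells with addresses $0,\dots,W-1$, and each row after $\rho_0$ has length $WP$.

*The delay is less than $rWP$.* Let $t$ be the position of the coin. The echo is at position $t+rWP$. If $rWP\le d$, the echo depends only on $h_1\cdots h_{t-1}$. We could then choose $h_t$ to differ from it, and (A1) would hold.

*The register never changes.* Fix $x<W$. Let $h$ be the signal whose only 1 selects the live cell of $\rho_0$ with address $x$. Since (A2) fails, the register of that cell under $\sigma(h)$ is $x$.

Suppose that, under $\sigma(h)$, the registers of two active cells $c_k$ and $c_{k+1}$ differ in bit $j$. Let $t$ be the first position of field $j$ of $c_k$. Field $j$ of $c_{k+1}$ then begins at $t+P$. Obtain $h'$ from $h$ by putting 1 at positions $t$ and $t+P$. This marks the two fields and leaves the selection unchanged.

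The signals $h$ and $h'$ agree before position $t$. Since $\sigma$ is a $d$-plan, $\sigma(h)$ and $\sigma(h')$ agree up to and including position $t+d$, and $t+d\ge t+P$. So the two register bits still differ under $\sigma(h')$, which contradicts $(*)$. Hence, under $\sigma(h)$, every active cell has register $x$.

*The rows form a computation.* For this signal $h$, the hits are exactly the live cells with address $x$, one in each row. Let $z_i(x)$ be the new letter of the one in $\rho_i$. Since (A3) fails, its old letter is $z_{i-1}(x)$ whenever $i\ge1$. These letters belong to $u$, which does not depend on the signal, and $x$ was arbitrary. By (W4), the sequence $z_0,\dots,z_r$ is a computation. ∎

We can now complete the proofs of both theorems.

*Proof of Theorem 1, part 2.* Let $\mathcal T$ be a binary counter without overflow:
$$\Delta=\{0,1\},\qquad I=0^*,\qquad F=\Delta^*,\qquad J=(1,0)^*\,(0,1)\,\{(0,0),(1,1)\}^*.$$
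Its longest computation of width $W$ has length $2^W-1$. Since $\mathcal T$ is fixed, $M_n=M(\mathcal T,n)$ has $O(n)$ states and fixed alphabets.

By Proposition 1, for $d\ge P$ there is a $d$-attack iff $d<(2^W-1)WP$. A $P$-attack is also an attack for every smaller delay. Hence $D_{\mathrm{NDS}}(M_n)=(2^W-1)WP$. ∎

*Proof of Theorem 2.* Membership was shown in Section 3.1. For hardness, take a language in 2EXPSPACE. It is decided by a deterministic one-tape Turing machine that, on input $y$, stays within the first $2^{2^n}$ tape cells, where $n\ge3$ is polynomial in $|y|$. Make every accepting configuration its own successor.

Encode configurations as words, attaching the state to the scanned symbol. Let $I$ consist of the initial configuration on $y$ followed by any number of blanks. Let $J$ be the one-step relation, and let $F$ consist of the words containing the accepting state. These languages have deterministic automata of polynomial size.

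If $y$ is accepted, there are arbitrarily long computations of width $W$, so $D_{\mathrm{NDS}}(M(\mathcal T,n))=\infty$. If $y$ is rejected, there are none, so $D_{\mathrm{NDS}}(M(\mathcal T,n))\le P$. The number $P$ has $O(n)$ binary digits. Thus the complement of the language reduces to both problems, taking $d=P$ for the second. Since 2EXPSPACE is closed under complement, both problems are hard. ∎

**Remark.** If $L$ is allowed to act, the attack can be turned into an error-free transmission. Let $L$ supply the letters of $B$ as actions, and let it observe a blank until it performs an extra action $\mathsf{check}$. The machine then enters a sink that shows $L$ the current action of $H$. If the automaton state is accepting, it may show the opposite bit instead.

The criterion of Lemma 5 still describes the attacks, so the least secure delay is unchanged. At every smaller delay, $L$ can play $u$ followed by $\mathsf{check}$, and receive with certainty a bit of $H$'s choice.

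## 4 Bisimulation-based Notions under Delay

For restrictiveness the bounds are far smaller.

**Theorem 3.** *If $M$ has $n$ states and $D_{\mathrm{RES}}(M)$ is finite, then $D_{\mathrm{RES}}(M)\le n-1$. Deciding whether $D_{\mathrm{RES}}(M)$ is finite is coNP-complete, and remains hard for machines in NDS.*

Example 1 shows that a linear delay can be necessary.

### 4.1 coNP-Easiness

We describe the branching behaviour that $L$ sees from a state $s$ when $H$ follows a fixed sequence. Put $\mathit{tr}(s,\epsilon)=\mathit{obs}_L(s)$, and
$$\mathit{tr}(s,a\alpha)=\Bigl(\mathit{obs}_L(s),\ \ b\mapsto\{\mathit{tr}(s',\alpha): s\xrightarrow{(a,b)}s'\}\Bigr).$$
Truncating the tree $\mathit{tr}(s,\alpha)$ at depth $k$ gives $\mathit{tr}(s,\alpha[k])$. Fix one $H$ action and call it $0$. The next lemma is Moore's partition argument [10].

**Lemma 8.** *If $\mathit{tr}(s,0^{n-1})=\mathit{tr}(t,0^{n-1})$, then $\mathit{tr}(s,0^n)=\mathit{tr}(t,0^n)$.*

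*Proof.* Write $s\equiv_k t$ when $\mathit{tr}(s,0^k)=\mathit{tr}(t,0^k)$. The equivalence $\equiv_{k+1}$ refines $\equiv_k$, and is obtained from it by a rule independent of $k$. Once two successive equivalences agree, all later ones agree. An equivalence on $n$ states can be strictly refined at most $n-1$ times. ∎

**Proposition 2.** *The following are equivalent.*

1. *$M^d\in\mathrm{RES}$ for some $d$.*
2. *$\mathit{tr}(s_0,\alpha)=\mathit{tr}(s_0,0^{|\alpha|})$ for all $\alpha\in A_H^*$.*
3. *For every reachable $s$ and every $\alpha\in A_H^n$, there is a state $t$ with $\mathit{tr}(s,\alpha)=\mathit{tr}(t,0^n)$. When $s=s_0$, one can take $t=s_0$.*
4. *$M^{n-1}\in\mathrm{RES}$.*

*Proof.* (1)⇒(2). Let $\sim$ be an unwinding relation on $M^d$. We claim that if $(s,q)\sim(t,q')$ and $|q|=|q'|=d$, then for all $\alpha,\alpha'\in A_H^k$,
$$\mathit{tr}(s,(q\alpha)[k])=\mathit{tr}(t,(q'\alpha')[k]).$$
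For $k=0$ this is equality of observations. For $k>0$, apply the transfer property in both directions, with the first letters of $\alpha$ and $\alpha'$. Then apply the induction hypothesis to the related successors.

Start-up transitions are deterministic. So $d$ applications of the transfer property at the initial state give $(s_0,q)\sim(s_0,0^d)$ for every $q\in A_H^d$. Every word of length $k$ has the form $(q\alpha)[k]$, and (2) follows.

(2)⇒(3). Suppose $s$ is reached by a run with $H$ actions $\gamma$. By (2),
$$\mathit{tr}(s_0,\gamma\alpha)=\mathit{tr}(s_0,0^{|\gamma|+n}).$$
Follow the run down the first tree, choosing an equal subtree of the second at each step. This leads to the required state $t$. For $s=s_0$, use the empty run.

(3)⇒(4). Let $d=n-1$. Relate two start-up states when their queues have the same length. For reachable $s,t$ and full queues $q,q'$, put
$$(s,q)\sim(t,q')\quad\text{iff}\quad\mathit{tr}(s,q)=\mathit{tr}(t,q').$$
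This relation is symmetric, respects $\mathit{obs}_L$, and relates the initial state to itself. By (3) and truncation, all states $(s_0,q)$ with a full queue are related. So the transfer property holds for start-up states.

Now let $(s,q)\sim(t,q')$ with full queues, and let $a,a'\in A_H$. By (3), there are states $v,v'$ with
$$\mathit{tr}(s,qa)=\mathit{tr}(v,0^n),\qquad \mathit{tr}(t,q'a')=\mathit{tr}(v',0^n).$$
These two trees agree when truncated at depth $n-1$, so they are equal by Lemma 8.

Write $qa=cq_1$ and $q'a'=c'q_1'$ with $c,c'\in A_H$. Since the trees are equal, every $(c,b)$-successor $s'$ of $s$ is matched by a $(c',b)$-successor $t'$ of $t$ with $\mathit{tr}(s',q_1)=\mathit{tr}(t',q_1')$. This is the transfer property.

Finally, (4) implies (1). ∎

This proves the bound $n-1$. It also gives membership in coNP. A violation of (3) is witnessed by a reachable state $s$ and a word $\alpha$ of length $n$. To check the witness, compute the relations
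$$\{(s',t'):\mathit{tr}(s',\alpha_{i+1}\cdots\alpha_n)=\mathit{tr}(t',0^{n-i})\},\qquad i=n,\dots,0.$$
Each is obtained from the one before in polynomial time.

### 4.2 coNP-Hardness

We reduce from validity of a formula $\varphi$ in disjunctive normal form over $x_1,\dots,x_k$, where $k\ge1$. Let $C$ range over the terms of $\varphi$ and the constants $\top$ and $\bot$.

The machine has $A_H=\{0,1\}$ and one $L$ action. Its states are $s_0$, the pairs $(C,i)$ for $0\le i\le k$, and the pairs $(*,i)$ for $0\le i<k$. The transitions are as follows.

- On either action, $s_0$ moves to $(*,0)$, to $(\bot,0)$, or to $(C,0)$ for any term $C$ of $\varphi$. On action $0$ it may also move to $(\top,0)$.
- On action $a$, the state $(C,i-1)$ moves to $(\bot,i)$ if $x_i=a$ falsifies a literal of $C$, and to $(C,i)$ otherwise. The constants have no literals.
- On either action, $(*,i-1)$ moves to $(*,i)$ for $i<k$, and $(*,k-1)$ moves to $(\top,k)$ or $(\bot,k)$.
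- The states $(C,k)$ are sinks.

Agent $L$ observes $0$ at $(\bot,k)$ and $1$ at the other sinks. All other observations are blank. The branch through $(*,0)$ produces every possible $L$ view whatever $H$ does, so the machine satisfies NDS.

Consider the tree $\mathit{tr}(s_0,a\alpha)$. If $|\alpha|<k$, it contains only blanks and is independent of the actions. Otherwise its immediate subtrees are among three distinct trees, each determined by $|\alpha|$: one leads to output $0$, one leads to output $1$, and one offers both outputs.

The first and third subtrees are always present. The second is present iff $a=0$ or $\alpha[k]$ satisfies $\varphi$. So condition (2) of Proposition 2 holds iff $\varphi$ is valid. This completes the proof of Theorem 3. ∎

## 5 Related Work

The model and the bounds without delay are due to Cassez, van der Meyden and Zhang [1]. In their hardness proof, each run secretly monitors one bit of a larger object and tests the assertions of $H$ against that bit. Condition (A5) uses the same device.

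Delay games were introduced by Hosch and Landweber [5]. Holtmann, Kaiser and Thomas [4] analysed them through block games. Klein and Zimmermann proved that the lookahead needed is exponential for deterministic automata [7] and doubly exponential for nondeterministic automata [8]. They obtain triply exponential lookahead for LTL formulas and alternating automata [8], which are exponentially more succinct than nondeterministic automata. Fränzle, Kröger, Winter and Zimmermann [3] transfer such bounds to the games under delayed control of Chen et al. [2]. On explicit game graphs with safety, reachability or parity conditions, the decisive delay is singly exponential.

Several of our ingredients come from this work. Section 3.1 uses the blocks and transition summaries of [4, 7]. Copying a configuration while waiting, and using lookahead to mark a copying error, appear in the EXPTIME-hardness proof of [7]. Nested binary addresses go back to Stockmeyer [11], and addressed bits are also used in [8].

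The difference lies in the order of the choices. If the attacker could build the $L$ word in response to the signals, we would have an ordinary delay game, subject to the doubly exponential bound. Under NDS, a single $L$ word must be excluded for all signals. Our construction uses this to make $H$ check a different column of the same word under each of doubly exponentially many signals.

Winter and Zimmermann [13] use delay games to study computable Skolem functions for HyperLTL, in which every input trace is read online. In our problem the $L$ word is known in full, and only the $H$ inputs arrive online. Linear lookahead and coNP-completeness also occur for delay games with clopen winning conditions [7]. Theorem 3 places no such restriction on the machine.

Buffering is an established countermeasure against covert channels, as in the Pump of Kang and Moskowitz [6]. That work reduces the capacity of a timing channel by randomising the timing of acknowledgements. The delay studied here is fixed, and the question is whether it removes every possibilistic flow.

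## 6 Conclusion

The example separating NDS from NDI can be strengthened to survive a triply exponential delay while still being secured by a longer one. Up to the constant in the top exponent, it can be strengthened no further: an attack that survives the bound of Theorem 1 yields attacks for all delays. By the space hierarchy theorem, the EXPSPACE procedure of [1] cannot be extended to either problem of Theorem 2.

Unwinding can certify only short buffers as sufficient. If any delay gives an $n$-state machine an unwinding relation, then delay $n-1$ does. In particular, for large $n$, the machine $M_n$ satisfies NDS behind a sufficiently long buffer, but has no unwinding relation behind any buffer.
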